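# Deterministic structure-preserving eigenvalue computation for banded linearizations in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial and rational eigenvalue problems are usually solved through a linearization, and Fiedler-like pencils supply linearizations that are both banded and structured. We show that the two properties can be exploited together, without randomization and without any assumption on conditioning.

We prove two main results. First, let an $N\times N$ pencil have bandwidth $b$, coefficients of norm at most one and entries of $\beta$ bits. A deterministic algorithm finds a perturbation of size at most $\delta$ inside the band, and all eigenvalues of the perturbed pencil to chordal accuracy $\varepsilon$, in $N\operatorname{poly}(b,\beta,\log(N/\delta\varepsilon))$ bit operations. The perturbation can be chosen to preserve real, symmetric, Hermitian, skew-Hermitian, even, odd or (anti-)palindromic structure. The same method treats matrix polynomials with these structures in time nearly linear in the degree. Second, for regular banded matrix polynomials we obtain a small relative backward error in every entry of every coefficient. This algorithm is also deterministic and nearly linear in the number of eigenvalues, but it is exponential in $b$ and need not preserve symmetries.

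**Key words.** Matrix polynomial, rational matrix, Fiedler pencil, banded pencil, structured backward error, bit complexity, derandomization.

**AMS subject classifications.** 65F15, 15A22, 15A18, 65H04, 68Q25.

## 1. Introduction

Let $P(\lambda)=\sum_{j=0}^m\lambda^jA_j$ be an $n\times n$ matrix polynomial. Its eigenvalues are commonly computed from a strong linearization, a pencil with the same finite and infinite elementary divisors. Fiedler's factorization [12] has produced several families of such pencils, see [3, 7]. Das and Pillai [9] collected them in the family of extended generalized Fiedler pencils (EGFPs), carried that family over to rational matrices, and studied its block tridiagonal and block penta-diagonal members. Some members are both banded and structured, and [9] suggests that these should be of value in computation. We ask how much can be gained from them.

The gain should be in accuracy as well as in cost. Consider the $N\times N$ Hermitian pencil
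$$L(\lambda)=\begin{bmatrix}1&\lambda+i&&\\ \lambda-i&1&\ddots&\\ &\ddots&\ddots&\lambda+i\\ &&\lambda-i&1\end{bmatrix}.\tag{1.1}$$
Its finite eigenvalues satisfy $4(\lambda^2+1)\cos^2\frac{j\pi}{N+1}=1$ for some $j$, so they lie at distance more than $0.1$ from $i$. However, the $(1,N)$ entry of $L(i)^{-1}$ has modulus $2^{N-1}$. Placing $\xi(\lambda+i)$ and $\bar\xi(\lambda-i)$ in positions $(N,1)$ and $(1,N)$, for a suitable $\xi$ with $|\xi|=2^{-N}$, therefore makes $i$ an eigenvalue. A tiny Hermitian backward error can thus spoil the answer if it leaves the band.

Nearly linear divide-and-conquer methods are known for Hermitian tridiagonal and rank-structured *matrices* [15, 18]. For a general pencil of fixed bandwidth one can form the determinant exactly and use the root finder of Pan [19], but the determinant alone may occupy of the order of $N^2$ bits. The companion method of Aurentz et al. [4] takes $O(m^2n^3)$ floating point operations. For scalar polynomials, Moroz [17] and Imbach and Moroz [16] obtain bounds that are nearly linear in the degree when the roots are well conditioned.

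For dense problems, Banks et al. [5] and Demmel, Dumitriu and Schneider [10] reach nearly matrix multiplication time by first adding a random perturbation that makes the eigenvectors well conditioned. Sparse perturbations at random positions also do this [20]. Removing the randomness is Problem 3.1 of [2]. Colbrook [8] gives a deterministic regularization in a real arithmetic model, using rank-one updates whose parameters are chosen from discriminants. We are not aware of a deterministic backward stable algorithm with subquadratic bit complexity, even for nonsymmetric tridiagonal matrices.

Our contributions are as follows. All algorithms are deterministic, and $\widetilde O$ hides a polynomial in the entry length and in the logarithms of the dimension, the degree and the inverse tolerances.

- For any normalized pencil of order $N$ and bandwidth $b$, we compute all eigenvalues of a nearby pencil with the same band in $\widetilde O(Nb^{O(1)})$ bit operations (Theorem 3.7). Each structure listed in Section 4 can be preserved. This applies to the banded EGFPs of polynomial and rational matrices.
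- For normalized $P(\lambda)$ of degree $m\ge3$ with one of these structures, we compute all eigenvalues of a nearby polynomial with that structure in $\widetilde O(mn^{O(1)})$ bit operations (Theorem 4.2).
- We compute all zeros of a polynomial given by a graded arithmetic circuit, with a relative backward error in its additions (Theorem 5.3). For regular $N\times N$ matrix polynomials of degree $m$ and bandwidth $b$, this gives entrywise relative backward errors in $\widetilde O(2^{O(b)}mN)$ bit operations (Theorem 5.4).

For fixed $b$ or $n$, these bounds match the size of the output up to the hidden factors. Those factors are large, so these are complexity results and not proposals for software. We do not compute eigenvectors, and $T$-skew-symmetric structure is not covered.

We do not try to make the eigenvectors well conditioned. Instead we control a few corner quantities of the inverse, which stay bounded even for pencils such as (1.1). We store them as piecewise polynomials in $\lambda$, compute the bad perturbation parameters of each piece, and choose a parameter that avoids them all.

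Several ingredients have known sources. Piecewise approximation for root finding is used in [17], and the local expansions are those of the fast multipole method [14]. Averaging over local perturbations to bound entries of an inverse follows Aizenman and Molchanov [1]. The isolation of one minor by distinct weights appears in [13]. The use of Koebe's theorem away from critical values goes back to Smale [21], and our avoidance of critical values is close in spirit to [8].

Section 2 contains the tools. Section 3 treats banded pencils, Section 4 polynomial and rational matrices, and Section 5 entrywise errors. Three longer proofs are placed in the appendices.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $|x|_\infty$ for the largest modulus of an entry, and $D(c,r)$ for an open disc. Measure means Lebesgue measure. The symbol $\operatorname{poly}(x)$ stands for $(2+x)^{O(1)}$ with an absolute exponent. A matrix has bandwidth $b$ if its $(j,k)$ entry vanishes for $|j-k|>b$. Input numbers are Gaussian rationals of at most $\beta$ bits, and $0<\delta,\varepsilon\le\frac12$. Costs are bit operations on a random access machine.

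## 2. Preliminaries

A polynomial of *grade* $d$ is one of degree at most $d$. If nonzero, it has $d$ zeros in $\mathbb C\cup\{\infty\}$, the deficiency in degree being counted at $\infty$. The eigenvalues of a regular $N\times N$ matrix polynomial of grade $m$ are the $mN$ zeros of its determinant.

**Definition 2.1.** An *$\varepsilon$-spectrum* is a list that can be matched bijectively with these zeros or eigenvalues, counted with multiplicity, so that matched points are at chordal distance at most $\varepsilon$. The chordal distance is $|\lambda-\mu|/\sqrt{(1+|\lambda|^2)(1+|\mu|^2)}$.

**Remark 2.2.** An $\varepsilon$-spectrum of a regular pencil with coefficients of norm $O(1)$ is the exact spectrum of a possibly dense pencil at distance $O(\varepsilon)$. To see this, pass to the generalized Schur form and project each diagonal pair orthogonally onto the line representing the matched point. Hence Theorem 3.7 also gives backward stability in the ordinary sense.

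We use two classical results. The first combines Koebe's one-quarter and growth theorems.

**Theorem 2.3** ([11, Chapter 2]). *Let $\psi$ be holomorphic and injective on $D(w_0,r)$. Its image contains $D(\psi(w_0),r|\psi'(w_0)|/4)$. If $\psi$ omits the value $a$, then $r|\psi'(w_0)|\le4|\psi(w_0)-a|$ and*
$$|\psi(w)-\psi(w_0)|\le\frac{16|w-w_0|}{r}\,|\psi(w_0)-a|\qquad\text{for }|w-w_0|\le r/2.$$

**Theorem 2.4** ([6, Chapter 11]). *Consider first-order formulas over $\mathbb R$ with a bounded number of variables and densely written rational polynomials. Quantifier elimination and decision take time polynomial in the length of the formula. With one free variable, the set so defined can be written in polynomial time as a union of points and intervals with algebraic endpoints.*

In particular, the roots of a univariate polynomial can be approximated in time polynomial in its length and the number of bits requested. The next lemma replaces a random choice of parameters.

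**Lemma 2.5.** *Let $B_1,\dots,B_S\subset[0,1]^k$, $k\le3$, be given by formulas with a bounded number of variables and length at most $M\ge2+\log S$. There is a constant $C$ such that, if every $B_j$ has measure less than $(SM)^{-C}$, a point of $[0,1]^k\setminus\bigcup B_j$ with $O(\log SM)$ bits can be found in time $S\operatorname{poly}(M)$.*

*Proof.* By Theorem 2.4, every fibre of $B_j$ in the last coordinate has at most $M'=\operatorname{poly}(M)$ components. Put $x=1/(SM')$. Let $B_j'$ consist of the points of $[0,1]^{k-1}$ whose fibre contains a closed interval of length $x$. Its measure is at most $x^{-1}$ times that of $B_j$, and it is empty if $k=1$ and $C$ is large.

By induction, choose the first $k-1$ coordinates outside all $B_j'$. Each of the at most $SM'$ components of the resulting fibres then contains at most one of the $SM'+1$ points $0,x,2x,\dots,1$. Compute the components and take a point that is left over. $\square$

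**Lemma 2.6.** *Let $p/q$ be in lowest terms, with $\deg p,\deg q\le d$, $d\ge1$, and with no pole in $D(z,\varrho)$. Suppose every disc of radius $\eta=\varrho/(16d^2)$ inside $D(z,\varrho)$ contains a point where $|p/q|\le1$. Then $|p(z)/q(z)|\le3$.*

*Proof.* On $D=D(z,\varrho/2d)$ we have $|q|\le(1+1/2d)^d|q(z)|\le2|q(z)|$. Let $M=\sup_D|p|$. Bernstein's inequality gives $|p'|\le2d^2M/\varrho$ on $D$. Every point of $D$ is within $2\eta$ of a point of $D$ where $|p|\le2|q(z)|$. Hence $M\le2|q(z)|+M/4$. $\square$

### 2.1. Quadtrees

A *quadtree* is obtained from a closed square $Q_0$ centred at $0$ by repeatedly splitting squares into four. Its *size* is its number of squares. We write $c_Q$ and $\ell_Q$ for the centre and side of $Q$, and $9Q$ for the concentric square of side $9\ell_Q$. All sides are powers of two.

Given a finite set $Z\subset Q_0$ and a smallest side $\ell_0$, split $Q$ whenever $\ell_Q>\ell_0$ and $9Q$ meets $Z$. Call a leaf *free* if $9Q\cap Z=\emptyset$. Every other leaf has side $\ell_0$, and its points are at distance less than $8\ell_0$ from $Z$.

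**Lemma 2.7.** *Let $|Z|\le S$, and let $S$, $\ell_{Q_0}$, $1/\ell_0$ and $1/u$ be at most $2^{O(\Lambda)}$. Let $F(\lambda)$ be $\sum_{a\in Z}\omega_a\log(\lambda-a)$ or $\sum_{a\in Z}\omega_a/(\lambda-a)$, with data of $O(\Lambda)$ bits. The quadtree has size $O(S\Lambda)$. In total time $S\operatorname{poly}(\Lambda)$ one can compute, for every free leaf $Q$, a polynomial of degree $O(\Lambda)$ within $u$ of a branch of $F$ on $D(c_Q,3\ell_Q)$.*

*Proof.* There are $O(\Lambda)$ side lengths, and a point lies in $9Q$ for at most $100$ squares of each side. This bounds the size.

Going down the tree, approximate on $D(c_Q,3\ell_Q)$ the part of $F$ with $a\notin9Q$. The disc of a child $Q'$ lies in that of $Q$. So we re-expand the polynomial of $Q$ and add the Taylor expansions of the terms with $a\in9Q\setminus9Q'$. These converge with ratio at most $2/3$. Each $a$ is handled $O(\Lambda)$ times.

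Store the polynomials in the variable $(\lambda-c_Q)/(3\ell_Q)$. Truncation and rounding errors then only add up, so $O(\Lambda)$ terms and bits suffice. $\square$

## 3. Structured eigenvalue computation for banded pencils

Let $L(\lambda)$ be an $N\times N$ pencil of bandwidth $b\ge1$ with coefficients of norm at most $2$. Fix an integer $\Lambda\ge b+\beta+\log_2(N/\delta\varepsilon)$ that also exceeds a sufficiently large absolute constant, and put
$$H=2^{3\Lambda},\qquad\kappa=2^{-\Lambda^2}.$$
Three more powers of two, $\gamma^{-1}$, $\Gamma$ and $K$, will be fixed in this order. Each is at most $2^{\operatorname{poly}(\Lambda)}$.

Our perturbations are built from the real symmetric matrices
$$W(t)=\left[\frac{t^{j+k-1}}{j+k-1}\right]_{j,k=1}^n .$$
For $X,Y\in\mathbb C^{n\times n}$, let $\mu(X,Y)$ be the largest modulus of an $n\times n$ minor of $[X\ \ Y]$. The following result is proved in Appendix A.

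**Proposition 3.1.** *There is $\gamma=2^{-\operatorname{poly}(\Lambda)}$ such that, for $n\le\Lambda$ and all $X,Y\in\mathbb C^{n\times n}$, each of the inequalities*
$$|\det(X+YW(\tau/H))|\ge\gamma\,\mu(X,Y),\qquad|\det(X+\tau I/H)|\ge\gamma$$
*holds for all $\tau\in[0,1]$ outside a set of measure at most $\kappa$.*

### 3.1. Merging intervals

Partition $L$ into blocks $L_{j,k}$ of order $b$, the last possibly smaller, so that it is block tridiagonal. Append blocks of order zero until there are $2^h-1$ diagonal blocks, with $h$ minimal. Then $h\le\Lambda$. Repeated bisection gives intervals $J$ of $2^k-1$ blocks, which we say have *level* $k$. For $k>1$ we have $J=J'\cup\{s\}\cup J''$, where $s$ is the middle block.

To each $J$ we attach a parameter $\tau=(\tau_0,\tau_1,\tau_2)\in[0,1]^3$ and a pencil $L_J$. If $J=\{s\}$, then $L_J=L_{s,s}+\tau_0I/H$. Otherwise, take the principal subpencil on $J$ with $L_{J'}$ and $L_{J''}$ in place of its two outer parts, and add in turn

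1. $\tau_0I/H$ to the diagonal block $s$;
2. $W(\tau_1/H)$ to the first diagonal block;
3. $W(\tau_2/H)$ to the last diagonal block.

The subscripts $a$ and $c$ denote the first and last blocks of the interval concerned. With $T=L_J^{-1}$, define
$$f_J=\det L_J,\qquad x_J=(T_{aa},\ T_{cc},\ T_{ac}\otimes T_{ca}).$$
We keep only the Kronecker product of the off-diagonal corners, because either factor can be exponentially large, as in (1.1).

Let $T'=L_{J'}^{-1}$ and $T''=L_{J''}^{-1}$. After the first addition, the Schur complement at $s$ is
$$\Pi=L_{s,s}+\tau_0I/H-L_{s,s-1}T'_{cc}L_{s-1,s}-L_{s,s+1}T''_{aa}L_{s+1,s}.$$
The determinant is then $f_{J'}f_{J''}\Phi_0$ with $\Phi_0=\det\Pi$. The corners of the inverse are
$$T_{aa}=T'_{aa}+T'_{ac}L_{s-1,s}\Pi^{-1}L_{s,s-1}T'_{ca},\qquad T_{ac}=T'_{ac}L_{s-1,s}\Pi^{-1}L_{s,s+1}T''_{ac},\tag{3.1}$$
and their mirror images.

Adding $W$ to block $a$ multiplies the determinant by $\Phi_1=\det(I+T_{aa}W)$ and makes the replacement
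$$T_{jk}\leftarrow T_{jk}-T_{ja}W(I+T_{aa}W)^{-1}T_{ak},\qquad j,k\in\{a,c\}.\tag{3.2}$$
The addition at block $c$ is analogous and gives a factor $\Phi_2$.

When (3.1) and (3.2) are substituted in $x_J$, an entry of an $ac$ corner always occurs multiplied by an entry of the corresponding $ca$ corner. Hence these formulas compute $x_J$ from $x_{J'}$ and $x_{J''}$ alone, and they make sense for arbitrary vectors in place of $x_{J'}$ and $x_{J''}$. They have the following form.

**Definition 3.2.** A *rule* computes a vector $y$ from $(\lambda,\tau,x)$ by inverting, in succession, three matrices of order at most $\Lambda$, with determinants $\Phi_0,\Phi_1,\Phi_2$. Order zero is allowed, with determinant $1$. The entries of these matrices and of $y$ are polynomials of bounded degree and total length $\operatorname{poly}(\Lambda)$ in $\lambda$, $\tau$, and the entries of $x$, of the $W(\tau_j/H)$ and of the earlier inverses. We put
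$$\nu(\lambda,\tau,x)=\max\{|y|_\infty/\Gamma,\ \gamma/|\Phi_0|,\ \gamma/|\Phi_1|,\ \gamma/|\Phi_2|\},$$
and $\nu=\infty$ if an inversion fails.

At level $1$ the input is $(f,x)=(1,L_{s,s})$. At higher levels it is $(f,x)=(f_{J'}f_{J''},(x_{J'},x_{J''}))$. In both cases $y=x_J$ and $f\Phi_0\Phi_1\Phi_2=f_J$.

The next result, proved in Appendix A, bounds $x_J$ independently of the sizes of $x_{J'}$ and $x_{J''}$. This prevents the bounds from compounding over the levels.

**Proposition 3.3.** *There is $\Gamma=2^{\operatorname{poly}(\Lambda)}\ge H^3$ such that the following holds for every $J$, whatever parameters were chosen at lower levels.*

**(R1)** *For each $\lambda\in D(0,2H)$ with $f(\lambda)\ne0$, we have $\nu(\lambda,\tau,x(\lambda))\le1$ for all $\tau\in[0,1]^3$ outside a set of measure at most $12\kappa$.*

By Cramer's rule, a second property holds with $d$ equal to the order of $L_J$.

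**(R2)** *For each $\tau$, the functions $f_j=f\Phi_0\cdots\Phi_j$, $j=0,1,2$, agree where defined with polynomials in $\lambda$ of degree at most $d$. The entries of $f_2^2y$ agree with polynomials of degree at most $2d$.*

Rules are stable wherever $\nu$ is moderate. Let $|\lambda|<2H$, $|x|_\infty\le11\Gamma$ and $|x-\hat x|_\infty\le u$, and mark by a hat the quantities computed from $\hat x$. If $\nu\le20$ or $\hat\nu\le20$, Cramer's rule bounds all quantities in that computation by $2^{\operatorname{poly}(\Lambda)}$. Applying the Neumann series to the three inversions, we obtain $K=2^{\operatorname{poly}(\Lambda)}\ge10$ such that, for $u\le1/K$,
$$\min(\nu,\hat\nu)\le20\ \Longrightarrow\ |\nu-\hat\nu|\le1,\quad|\hat\Phi_j|\le K,\quad|y-\hat y|_\infty,\ \Big|\log\frac{\hat\Phi_j}{\Phi_j}\Big|\le\frac{Ku}{10}.\tag{3.3}$$
We use one $K$ for all the rules in this paper.

### 3.2. Tables and the choice of the perturbation

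Let $Q_0$ have side $H$, and allow squares of side at least $1/H$. For real $k\in[0,\Lambda]$ put
$$D_k(Q)=D\big(c_Q,(2-k/\Lambda)\ell_Q\big).$$
Then $Q\subset D_k(Q)$, and $D_k(Q')\subset D_k(Q)$ for every descendant $Q'$ of $Q$.

**Definition 3.4.** A *table* of level $k$ and error $u$ for $(f,x)$ is a quadtree whose leaves are *accepted* or *rejected*. Rejected leaves have side $1/H$. Each accepted leaf $Q$ carries polynomials $\hat x_Q$ and $g_Q$ such that, on $D_k(Q)$ and for some branch of the logarithm,
$$f\ne0,\qquad|x|_\infty\le11\Gamma,\qquad|x-\hat x_Q|_\infty\le u,\qquad|\log f-g_Q|\le u.$$

In all our tables, $\log(1/u)$ and the lengths of the stored polynomials are $\operatorname{poly}(\Lambda)$.

**Proposition 3.5.** *Let $1\le k\le\Lambda$. Suppose we are given a table for $(f,x)$ of level $k-1$, error $u\le1/K$ and size at most $2^{2\Lambda}$, and a rule satisfying (R1) and (R2) with $d\le2^\Lambda$. Then one can compute $\tau$ with $f_2\not\equiv0$, and a table for $(f_2,y)$ of level $k$ and error $Ku$. The size grows by $O(d\Lambda)$, and the cost is $\operatorname{poly}(\Lambda)$ per square.*

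*Proof.* For an accepted leaf $Q$, write $\nu=\nu(\lambda,\tau,x(\lambda))$ and $\hat\nu=\nu(\lambda,\tau,\hat x_Q(\lambda))$. The quantities $\hat\Phi_j$ and $\hat y$ are rational functions of the four variables $\lambda,\tau$. Their numerators and denominators can be computed exactly, stage by stage, in time $\operatorname{poly}(\Lambda)$, using interpolation for determinants and adjugates. Thus a bound on $\hat\nu$ is a formula of length $\operatorname{poly}(\Lambda)$ in five real variables.

*Step 1: choice of $\tau$.* Put $\varrho=1/(2\Lambda H)$ and $\eta=\varrho/(16\cdot4^{\Lambda+1})$. Let $B_Q$ be the set of $\tau\in[0,1]^3$ for which $\hat\nu>2$ throughout some disc of radius $\eta$ in $D_{k-1}(Q)$.

By (3.3), $\hat\nu>2$ implies $\nu>1$. So (R1) and Fubini's theorem bound the measure of $B_Q$ by
$$12\kappa(2H/\eta)^2=2^{-\Lambda^2+O(\Lambda)}.$$
Lemma 2.5 requires only a bound of the form $2^{-O(\Lambda)}$. It therefore produces one $\tau$ outside all the $B_Q$, which we now fix.

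By (3.3), every disc of radius $\eta$ in any $D_{k-1}(Q)$ contains a point where $\nu\le3$. Some leaf is accepted, since the size is less than $H^4$. Hence none of $f_0,f_1,f_2$ vanishes identically.

*Step 2: refinement.* Keep the rejected leaves. Starting from each accepted leaf $Q$, examine squares $Q'\subset Q$ recursively. Accept $Q'$ if $\hat\nu\le10$ on $D_{k-1/2}(Q')$, which Theorem 2.4 decides. Otherwise split $Q'$, or reject it if its side is $1/H$.

Suppose $D_{k-1}(Q')$ contains no zero of $f_0f_1f_2$. For $z\in D_{k-1/2}(Q')$, the disc $D(z,\varrho)$ lies in $D_{k-1}(Q')$. By (R2), Lemma 2.6 applies there to the entries of $y/(3\Gamma)$ and to the functions $\gamma/(3\Phi_j)$. It gives $\nu\le9$ at $z$, hence $\hat\nu\le10$. So $Q'$ is accepted.

There are at most $3d$ zeros, and each lies in $D_{k-1}(Q')$ for $O(1)$ squares of each side. Hence only $O(d\Lambda)$ squares are split.

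*Step 3: new polynomials.* Let $Q'$ be accepted. On $D_{k-1/2}(Q')$, (3.3) gives $\nu\le11$, so $f_2\neq0$ and $|y|_\infty\le11\Gamma$. On this disc $\hat y$ is holomorphic and bounded by $10\Gamma$. The functions $\log\hat\Phi_j$ are holomorphic there, with real parts of modulus at most $\operatorname{poly}(\Lambda)$.

The radii of $D_k(Q')$ and $D_{k-1/2}(Q')$ have ratio at most $1-1/(4\Lambda)$. Hence Taylor polynomials of degree $\operatorname{poly}(\Lambda+\log(1/u))$ approximate these functions within $u/4$ on $D_k(Q')$. Use them in place of $\hat y$ and of the logarithms in $g_Q+\sum_j\log\hat\Phi_j$. Re-expand in the variable that maps $D_k(Q')$ to the unit disc, and round with a further error of at most $u$. By (3.3), the total error is at most $Ku$.

The new degree is at most the larger of the old degree and the Taylor degree, and the coefficients are bounded by the suprema on the disc. So one bound $\operatorname{poly}(\Lambda)$ on the lengths holds through $\Lambda$ successive applications. $\square$

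**Lemma 3.6.** *From a table for $(f,x)$ of size at most $2^{2\Lambda-1}$ and error at most $1/H$, where the grade of $f$ is known and at most $2^\Lambda$, a $2^{-\Lambda}$-spectrum of $f$ can be computed at cost $\operatorname{poly}(\Lambda)$ per square and per zero.*

*Proof.* Accepted leaves contain no zero. Each connected component of the union of the rejected leaves has diameter at most $2^{-\Lambda}$.

If a component does not meet $\partial Q_0$, every edge of its oriented boundary lies in an accepted leaf $Q$. Add the increments of the corresponding $g_Q$ along these edges. The sum differs from $\oint f'/f$ by at most $2^{2\Lambda+2}/H<\pi$, so it determines the number of zeros in the component. Output a point of the component that many times.

All remaining zeros have modulus at least $H/4$ or are infinite. Output $\infty$ for each of them. $\square$

We can now prove the first main result.

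**Theorem 3.7.** *Let $L(\lambda)$ be an $N\times N$ pencil, regular or singular, with bandwidth $b\ge1$ and coefficients of norm at most $1$. Let $\varphi(\lambda)=\alpha_1\lambda+\alpha_0\not\equiv0$ with $\alpha_0,\alpha_1\in\{0,\pm1,\pm i\}$. A deterministic algorithm computes*

1. *a real symmetric block diagonal matrix $E$, with blocks of order at most $b$ and $\|E\|\le\delta$, such that $L(\lambda)+\varphi(\lambda)E$ is regular;*
2. *an $\varepsilon$-spectrum of $L(\lambda)+\varphi(\lambda)E$.*

*It uses $N\operatorname{poly}\big(b+\beta+\log(N/\delta\varepsilon)\big)$ bit operations.*

*Proof.* Substitute $\lambda=(\bar\alpha_1-\alpha_0w)/(\alpha_1w+\bar\alpha_0)$ and clear the denominator. This is a chordal isometry. It keeps the band, gives coefficients of norm at most $2$, and turns $\varphi$ into the constant $|\alpha_0|^2+|\alpha_1|^2\in\{1,2\}$. We may therefore assume $\varphi=1$. Take $\Lambda$ as small as is allowed.

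Put $u_0=(2K)^{-\Lambda}/H$. For $J=\{s\}$, the single square $Q_0$ is an exact table of level $0$ for $(1,L_{s,s})$. Apply Proposition 3.5 to it with $u=u_0$.

For $J$ of level $k>1$, overlay the tables of $J'$ and $J''$. Accept a leaf of the overlay if it lies in accepted leaves of both. This is a table of level $k-1$ for $(f_{J'}f_{J''},(x_{J'},x_{J''}))$. Its size is at most the sum of the two sizes, and its error is at most the sum of the two errors. Proposition 3.5 chooses $\tau$ and gives a table for $(f_J,x_J)$.

By induction, the tables of level $k$ have error at most $(2K)^ku_0\le1/H$ and total size $O(kN\Lambda)\le2^{2\Lambda-1}$. So the hypotheses of Proposition 3.5 hold at every step, and the total cost is $N\operatorname{poly}(\Lambda)$.

At the top level, $L_J=L+E$ and $f_J\not\equiv0$. Each diagonal block has received one matrix $\tau_0I/H$ and at most one matrix $W(\tau_j/H)$ per level. Hence $E$ is real symmetric and block diagonal, with $\|E\|\le(1+hb)/H\le\delta$. Lemma 3.6 supplies the spectrum. $\square$

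## 4. Structured polynomial and rational matrices

Let $\star$ denote the transpose or the conjugate transpose. A matrix polynomial of grade $m$ is $\star$-even if $A_j^\star=(-1)^jA_j$, and $\star$-odd if $A_j^\star=-(-1)^jA_j$. It is $\star$-palindromic if $A_j^\star=A_{m-j}$, and $\star$-anti-palindromic if $A_j^\star=-A_{m-j}$. For real symmetric $E$, the polynomial $\varphi(\lambda)E$ has the structure shown below.

| Structure | $\varphi$ for pencils | $\varphi$ for grade $m\ge3$ |
|---|---|---|
| none, real, symmetric, Hermitian | $1$ | $\lambda^m+1$ |
| skew-Hermitian | $i$ | $i(\lambda^m+1)$ |
| $\star$-even | $1$ | $\lambda^{2\lfloor m/2\rfloor}+1$ |
| $\star$-odd | $\lambda$ | $\lambda(\lambda^{2\lfloor(m-1)/2\rfloor}+1)$ |
| $\star$-palindromic | $\lambda+1$ | $\lambda^m+1$ |
| $\star$-anti-palindromic | $\lambda-1$ | $\lambda^m-1$ |

Thus Theorem 3.7 preserves the band together with any one of these structures.

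A block tridiagonal or block penta-diagonal EGFP of $P(\lambda)$ has bandwidth less than $3n$. Now let $G(\lambda)$ be a rational matrix with polynomial part $P(\lambda)$ and a realization of order $r$. Its block tridiagonal and block penta-diagonal EGFPs, as defined in [9, Section 4], have bandwidth less than $3n+r$. This gives the following consequence.

**Corollary 4.1.** *Let $L(\lambda)$ be such an EGFP of $P(\lambda)$ (with $r=0$) or of $G(\lambda)$, scaled to have coefficients of norm at most $1$, and let it have one of the listed structures. One can deterministically compute a regular pencil with the same structure and bandwidth bound, whose coefficients are within $\delta$ of those of $L(\lambda)$, together with an $\varepsilon$-spectrum of that pencil. The cost is $m\operatorname{poly}(n+r+\beta+\log(m/\delta\varepsilon))$.*

The same holds for the anti-block-penta-diagonal palindromic pencils of [9]. Listing both the block rows and the block columns in the order $1,m,2,m-1,\dots$ is a congruence that gives bandwidth less than $6n$.

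In Corollary 4.1 the backward error is on the pencil. For matrix polynomials it can be placed on $P(\lambda)$ itself, for even as well as odd degree.

**Theorem 4.2.** *Let $P(\lambda)$ be $n\times n$ of grade $m\ge3$ with $\|A_j\|\le1$, and let $\varphi$ be an entry of the last column of the table. A deterministic algorithm computes $t\in[0,\delta]$ such that $P(\lambda)+t\varphi(\lambda)I$ is regular, and an $\varepsilon$-spectrum of this polynomial. It uses $m\operatorname{poly}(n+\beta+\log(m/\delta\varepsilon))$ bit operations.*

*Proof.* Use the constants of Section 3 with $N=mn$ and $b=n$. The polynomial $\varphi$ has degree $m-1$ or $m$. Its roots $a$ are simple, with $|a|\le1\le|\varphi'(a)|$. Therefore
$$x(\lambda):=\frac{P(\lambda)}{\varphi(\lambda)}=\lambda C_1+C_0+\sum_{\varphi(a)=0}\frac{P(a)}{\varphi'(a)(\lambda-a)},$$
where $C_0$ and $C_1$ are read off from $A_{m-1}$ and $A_m$.

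The nonzero roots are equally spaced on the unit circle. So the fast Fourier transform gives all residues to $\operatorname{poly}(\Lambda)$ bits in time $m\operatorname{poly}(\Lambda)$. Round the poles to the same precision, and apply Lemma 2.7, with $\ell_0=1/H$ and $\operatorname{poly}(\Lambda)$ in place of $\Lambda$, to the partial fractions and to $n\log\varphi$. Accept the free leaves. On their discs $D_0(Q)$ we have $|x|_\infty\le H^3\le\Gamma$. This gives a table of level $0$, error $1/(KH)$ and size $O(m\Lambda)$ for $(\varphi^n,x)$.

Take the rule with $\Phi_0=\det(x+\tau_0I/H)$, $\Phi_1=\Phi_2=1$ and $y=0$. It satisfies (R1) by Proposition 3.1. It satisfies (R2) with $d=mn$, because $\varphi^n\Phi_0=\det(P+\tau_0\varphi I/H)$. Proposition 3.5 and Lemma 3.6 give the result with $t=\tau_0/H$. $\square$

## 5. Entrywise backward errors

We now seek a backward error that is small relative to every entry, so that zero entries remain zero. For this we store polynomials by their roots. Multiplication is then immediate, and the work lies in addition.

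**Definition 5.1.** A *factored polynomial* $p(\lambda)=\exp(a_0)\prod_{j=1}^d(\lambda-a_j)$ is given by the list $a_0,\dots,a_d$. Two polynomials of degree $d$ are *$u$-close* if they have such lists that differ by at most $u$ in every position.

The roots of $p+q$ can be extremely sensitive to those of $p$ and $q$. The next result, proved in Appendix B, shows that a real factor close to one removes this sensitivity, and that such a factor can be found quickly. The symbols $\Lambda,H,K$ are defined afresh in this section.

**Proposition 5.2.** *There is an absolute constant $C$ with the following property. Let $S,H\ge2$, $u=2^{-\Lambda}$ and $K=(S\Lambda/\delta)^C$, and assume $KHu\le1$. Let pairs of factored polynomials $(\hat p_j,\hat q_j)$ be given, with $\deg\hat p_j=\deg\hat q_j=d_j$ and $\sum_j(d_j+1)\le S$. Assume that their roots have modulus at most $H$ and that all data have $O(\Lambda)$ bits.*

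*In $S\operatorname{poly}(\Lambda)$ bit operations, a deterministic algorithm finds one rational $s\in[0,\delta]$ and factored polynomials $\hat r_j$ of degree $d_j$, with roots of modulus at most $KH$, such that*
$$\hat r_j\ \text{ is }KHu\text{-close to }\ p_j+e^sq_j$$
*whenever $p_j$ and $q_j$ are $u$-close to $\hat p_j$ and $\hat q_j$.*

A *graded circuit* has as inputs polynomials of grade $0$ or $1$, and zero polynomials of any grade. Its gates are arranged in $D$ layers, and each gate reads two inputs or earlier gates. A product gate adds the grades. A sum gate $p+q$ requires equal grades and keeps that grade. The *weight* $S$ is the sum of $1+\text{grade}$ over all inputs and gates. Equal grades can always be arranged by multiplying by powers of the constant $1$, regarded as an input of grade $1$.

For $s\in\mathbb R^D$, let $f_s$ be the output when each sum $p+q$ in layer $k$ is replaced by $p+e^{s_k}q$.

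**Theorem 5.3.** *Given a graded circuit with $f_0\not\equiv0$, a deterministic algorithm computes $s\in[0,\delta]^D$ with $f_s\not\equiv0$, and an $\varepsilon$-spectrum of $f_s$. It uses $S\operatorname{poly}\big(D+\beta+\log(S/\delta\varepsilon)\big)$ bit operations.*

*Proof.* Among $0,1/S,\dots,1$, choose $\lambda_0$ at distance at least $1/(2S)$ from the finite roots of all nonzero inputs. Replace each polynomial $p$ of grade $d$ by $w^dp(\lambda_0+1/w)$. This commutes with the gates. Every nonzero input now has degree equal to its grade, with roots of modulus at most $2S$. The map $w\mapsto\lambda_0+1/w$ has an absolute Lipschitz constant in the chordal metric.

Put $M=D+\beta+\log(S/\delta\varepsilon)$ and $\Lambda=\lceil C'M^3\rceil$ with $C'$ large, and let $K$ be as in Proposition 5.2. Factor the inputs to accuracy $2^{-\Lambda}$ and process the layers in order.

For a product, join the lists of roots and add the logarithms. To the sums of layer $k$ with two nonzero operands, apply Proposition 5.2 once, at the current accuracy, to obtain $s_k$. Gates with a zero operand are immediate, with $0+q$ giving $e^{s_k}q$.

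All roots stay below $H=2SK^D$ in modulus, and each layer multiplies the error by at most $2KH$. Since
$$D\log_2(2KH)=O\big(D^2\log(S\Lambda/\delta)\big)\le\Lambda/2,$$
the errors stay below $2^{-\Lambda/2}$. The stored logarithms have modulus $2^{O(M)}$. Thus Proposition 5.2 applies in every layer, and the final roots have the required accuracy.

Finally, no sum of two nonzero operands is zero. So a gate vanishes only when this is forced by zero inputs, and then it also vanishes for $s=0$. Hence $f_s\not\equiv0$. $\square$

**Theorem 5.4.** *Let $P(\lambda)=\sum_{j=0}^m\lambda^jA_j$, $m\ge1$, be a regular $N\times N$ matrix polynomial of bandwidth $b$. A deterministic algorithm finds real factors $\theta_{jkl}\in[1,1+\delta]$, given by their logarithms, such that the polynomial $\widetilde P$ with coefficients*
$$(\widetilde A_j)_{kl}=\theta_{jkl}\,(A_j)_{kl}$$
*is regular, and computes an $\varepsilon$-spectrum of $\widetilde P$. It uses $2^{O(b)}mN\operatorname{poly}(\beta+\log(mN/\delta\varepsilon))$ bit operations.*

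*Proof.* We build a graded circuit for $\det P$. Form each entry in the band by recursive halving, $p=p_{\rm low}+\lambda^kp_{\rm high}$, with the powers computed by repeated squaring. This has weight $O(m\log2m)$ per entry and $O(\log2m)$ layers. Each coefficient follows a single path to its entry, so perturbing the sums only rescales the coefficients.

For an index interval $J$, let $\partial J$ consist of its first $b$ and last $b$ indices. For $R,C\subset\partial J$ of equal size, we compute the minor $M_{R,C}$ obtained by deleting rows $R$ and columns $C$ from the principal submatrix on $J$. A minor of order $k$ has grade $km$. For a single index these minors are the diagonal entry and $1$.

Let $J=J'\cup J''$ be a bisection. Start with the direct sum of the two principal submatrices. Its minors with $R,C\subset\partial J'\cup\partial J''$ are zero or signed products of known minors. Insert the at most $b(b+1)$ entries that cross the cut, one at a time. Inserting $P_{kl}$ changes exactly the minors with $k\notin R$ and $l\notin C$, by
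$$M_{R,C}\leftarrow M_{R,C}+\big(\pm P_{kl}\,M_{R\cup\{k\},\,C\cup\{l\}}\big).\tag{5.1}$$
Since $\partial J\subset\partial J'\cup\partial J''$, this yields all the minors required for $J$.

Place all the sums (5.1) that belong to one entry in the same layer. Multiplying their second operands by a common factor is then the same as multiplying $P_{kl}$ by that factor. Hence $f_s=\det\widetilde P$, where each $\theta_{jkl}$ is a product of at most $D$ of the numbers $e^{s_1},\dots,e^{s_D}$.

The circuit has weight $2^{O(b)}\cdot O(mN\log(2mN))$ and $D=O((b+1)^2\log2N+\log2m)$ layers. Apply Theorem 5.3 with $\delta/(2D)$ in place of $\delta$. $\square$

For $m=b=1$, Theorem 5.4 treats all regular tridiagonal pencils. For $N=1$, it is a deterministic nearly linear root finder with coefficientwise backward error.

## Appendix A. Proofs of Propositions 3.1 and 3.3

### A.1. The proof of Proposition 3.1

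We may assume $n\ge1$ and $\mu(X,Y)>0$. Give the $j$th column of $X$ the weight $1-j$, and the $j$th column of $Y$ the weight $j$. These $2n$ weights are distinct. For a set $I$ of $n$ columns of $[X\ \ Y]$, let $p_I$ be its minor, and let $w(I)$ be its total weight plus $n(n-1)/2$. Then $0\le w(I)\le n^2$.

The Cauchy–Binet formula gives
$$\det(X+YW(t))=\sum_Ip_I\,q_I\,t^{w(I)},\tag{A.1}$$
where $\pm q_I$ is a minor, possibly empty, of the Hilbert matrix. By Cauchy's determinant formula, $B^{-1}\le|q_I|\le B$ for $B=(2n)^{n^2}$.

Put $A=2\cdot4^nn!\,B^2$ and $M(t)=\max_I|p_I|t^{w(I)}$. As a function of $\log t$, $\log M$ is convex and has at most $n^2+1$ linear pieces. So there are $t_*\in[A^{-2(n^2+1)},1]$ and a set $I_0$ that attains the maximum throughout $[t_*/A,At_*]$.

Multiply each column of $[X\ \ Y]$ by $t_*$ raised to its weight. Then multiply on the left by the inverse of the submatrix $I_0$. The maximal minors become
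$$r_I=\frac{p_It_*^{w(I)}}{p_{I_0}t_*^{w(I_0)}}.$$
Each entry outside the columns $I_0$ equals $\pm r_I$ for a set $I$ obtained from $I_0$ by one exchange. For such a set $w(I)\ne w(I_0)$, so maximality at $t_*/A$ and at $At_*$ gives $|r_I|\le1/A$. Every $r_I$ with $I\neq I_0$ is, up to sign, a nonempty minor formed from these entries. Hence $|r_I|\le n!/A$.

The term $I_0$ therefore dominates (A.1), and
$$|\det(X+YW(t_*))|\ge\frac{M(t_*)}{2B}\ge\frac{t_*^{\,n^2}}{2B}\,\mu(X,Y)\ge2^{-\operatorname{poly}(\Lambda)}\mu(X,Y).$$

Let $\xi=\kappa/(2\Lambda^2H)$. Outside a set of $\tau$ of measure at most $\kappa$, the point $t=\tau/H$ is at distance at least $\xi$ from every root $\zeta$ of (A.1). Then $|t-\zeta|/|t_*-\zeta|\ge\xi/2$ for each of the at most $\Lambda^2$ roots. This proves the first inequality.

The polynomial $\det(X+tI)$ is monic. At distance at least $\xi$ from its roots, its modulus is at least $\xi^n$. This proves the second inequality. $\square$

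### A.2. The proof of Proposition 3.3

At level $1$, the entries of $L_{s,s}(\lambda)$ are $O(H)$, and the claim follows from Proposition 3.1 and Cramer's rule. Let the level be larger, and fix $\lambda$ with $f(\lambda)\ne0$.

By the Cauchy–Binet formula, if $|V|_\infty\le1$, then
$$2^{-\Lambda^2}\mu(X,Y)\le\mu(X+YV,Y)\le2^{\Lambda^2}\mu(X,Y).\tag{A.2}$$

*Step 1: the determinants and the diagonal corners.* Apply Proposition 3.1 to $\tau_0,\tau_1,\tau_2$ in turn, noting that $\mu(I,Y)\ge1$. Each bound $|\Phi_j|\ge\gamma$ fails on a set of measure at most $\kappa$. All intermediate matrices are invertible for almost every $\tau$, because the determinant polynomials in Appendix A.1 are nonzero.

Let $Y$ be the $cc$ corner just before the last addition. Off the third exceptional set we have the stronger bound $|\Phi_2|\ge\gamma\mu(I,Y)$. The final corner is $T_{cc}=(I+YW)^{-1}Y$. By Cramer's rule, its entries are, up to sign, maximal minors of $[I+YW\ \ Y]$ divided by $\Phi_2$. So (A.2) gives
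$$|T_{cc}|_\infty\le\Gamma_1:=2^{\Lambda^2}/\gamma.$$
Performing the last two additions in the opposite order gives $|T_{aa}|_\infty\le\Gamma_1$ off one more set of measure at most $\kappa$. The set $\mathcal G$ on which all these bounds hold has measure at least $1-4\kappa$.

*Step 2: the off-diagonal corners.* Discard the pairs $(\tau_0,\tau_1)$ over which the fibre of $\mathcal G$ has measure less than $\frac12$. They have measure at most $8\kappa$, so the remaining part of $\mathcal G$ has measure at least $1-12\kappa$. Fix $\tau$ in this part, and let $T$ be the corresponding inverse.

Let $v^T$ be a nonzero row of $T_{ac}$ and $z$ a nonzero column of $T_{ca}$, both of length $n$. It suffices to bound $\|v\|\|z\|$. For $\sigma\in[0,1]$ put
$$\Delta=W(\sigma/H)-W(\tau_2/H),\qquad F(\sigma)=\det\begin{bmatrix}I+T_{cc}\Delta&z\\ v^T\Delta&0\end{bmatrix}.$$

Suppose $(\tau_0,\tau_1,\sigma)\in\mathcal G$. Replacing $\tau_2$ by $\sigma$ changes an entry of $T_{aa}$ by $-v^T\Delta(I+T_{cc}\Delta)^{-1}z$. This number equals $F(\sigma)/\det(I+T_{cc}\Delta)$ and has modulus at most $2\Gamma_1$. Hence
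$$|F(\sigma)|\le2\Gamma_1(1+\Lambda^2\Gamma_1)^\Lambda\tag{A.3}$$
on a set of $\sigma$ of measure at least $\frac12$.

For a lower bound, let $U$ be an $(n-1)\times n$ matrix with orthonormal rows and $Uz=0$. Then
$$|F(\sigma)|=\|z\|\,|\det(X+Y\Delta)|,\qquad X=\begin{bmatrix}U\\0\end{bmatrix},\quad Y=\begin{bmatrix}UT_{cc}\\v^T\end{bmatrix}.$$
Some maximal minor of $U$ has modulus at least $n^{-1/2}$, and some entry of $v$ has modulus at least $n^{-1/2}\|v\|$. Thus $\mu(X,Y)\ge\|v\|/n$.

Apply Proposition 3.1 to the pair $(X-YW(\tau_2/H),\,Y)$ and use (A.2). Outside a set of $\sigma$ of measure $\kappa<\frac12$, we get
$$|F(\sigma)|\ge\gamma\,2^{-\Lambda^2}\|v\|\|z\|/n.$$
Some $\sigma$ satisfies both this inequality and (A.3). Therefore $\|v\|\|z\|\le2^{\operatorname{poly}(\Lambda)}$, which bounds $T_{ac}\otimes T_{ca}$. $\square$

## Appendix B. Proof of Proposition 5.2

Only the choice of $s$ involves more than one pair, so we drop the index $j$. Put
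$$r=\frac{\delta}{C_0S\Lambda^2},\qquad H'=\frac{16SH}{r},\qquad\rho=u^2,$$
where $C_0$ is a large absolute constant. For $C$ large, the hypothesis $KHu\le1$ gives $H'\le1/u$ and $64S/r\le1/u$.

Move the roots of $\hat p$ and $\hat q$ to the nearest points of the lattice $u\mathbb Z[i]$. Each is now within $2u$ of the corresponding root of $p$ or $q$, and has modulus at most $2H$. Let $Z$ be the set of these roots, common roots included, and let $R=-\hat p/\hat q$.

Apply Lemma 2.7 with $\ell_{Q_0}=4/u$ and $\ell_0=\rho/8$. The free leaves cover all points of $Q_0$ at distance at least $\rho$ from $Z$. For each free leaf $Q$ we obtain a polynomial $g_Q$ of degree $O(\Lambda)$ with
$$|g_Q-\log R|\le u^{10}\quad\text{on }D(c_Q,3\ell_Q).\tag{B.1}$$

*Step 1: choice of $s$.* For all pairs, list the following real numbers:

- $\log|R(\infty)|$, and $\log|R(a+\rho)|$ for $a\in Z$;
- $\operatorname{Re}g_Q(c_Q)$ for each free leaf $Q$;
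- the real parts of the critical values of each nonconstant $g_Q$.

There are $O(S\Lambda^2)$ numbers. Each can be computed within $r$ in time $\operatorname{poly}(\Lambda)$, using (B.1) for $\log|R(a+\rho)|$. Sort them and choose a rational $s\in[0,\delta]$ at distance at least $6r$ from all of them. Put
$$t=e^s,\qquad\mathcal A=\{w:\ |\log|w|-s|<3r\}.$$

*Step 2: the annulus.* We claim that $R(\lambda)\notin\mathcal A$ in each of the following cases: $|\lambda|\ge H'$ or $\lambda=\infty$; $\lambda\in Z$; $|\lambda-a|=\rho$ for some $a\in Z$; and $R'(\lambda)=0$.

For $|\lambda|\ge H'$ we have $|\log(R(\lambda)/R(\infty))|\le8dH/H'\le r$, which settles the first case.

Near $a\in Z$ write $R=(\lambda-a)^kR_a$, with $R_a(a)$ finite and nonzero. For $|\lambda-a|\le\rho$ we have $|R_a'/R_a|\le4d/u$, so $\log|R_a|$ varies there by at most $8du\le r$. This settles the circle, and the whole disc if $k=0$. If $k\ne0$, then $R(a)\in\{0,\infty\}$, and $|R'/R|\ge1/\rho-4d/u>0$ on the punctured disc.

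It remains to exclude a point $\zeta$ of a free leaf $Q$ with $R'(\zeta)=0$ and $R(\zeta)\in\mathcal A$. At such a point $|\operatorname{Re}g_Q(\zeta)-s|<4r$. Hence $g_Q$ is nonconstant, and $D(g_Q(\zeta),r)$ contains neither $g_Q(c_Q)$ nor a critical value of $g_Q$. The inverse branch through $\zeta$ is injective on this disc and omits $c_Q$. Theorem 2.3 gives $|g_Q'(\zeta)|\ge r/(4\ell_Q)$. But Cauchy's estimate applied to (B.1) gives $|g_Q'(\zeta)|\le u^{10}/\ell_Q$. This contradiction proves the claim.

Consequently, on any disc of radius $r$ in the strip $|\operatorname{Re}w-s|<3r$, the branches of $w\mapsto R^{-1}(e^w)$ are holomorphic and injective and omit $Z$. If $R$ is constant, there are no such branches. Call $\zeta$ a *solution* if $R(\zeta)=t$. Theorem 2.3 yields two facts.

**(a)** If $R(\lambda)=e^{s+\xi}$ with $|\xi|\le r/2$, then $|\lambda|<H'$, and some solution lies within $16|\xi|\operatorname{dist}(\lambda,Z)/r$ of $\lambda$.

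**(b)** If $\zeta$ is a solution with $\operatorname{dist}(\zeta,Z)\ge\rho/2$, then $D(\zeta,u^3)$ contains no other solution and meets none of the circles $|\lambda-a|=\rho$.

For (b), note that $|R/R'|\ge\rho/(4d)$ at $\zeta$. So the image of $D(s,r)$ under the branch through $\zeta$ contains the disc about $\zeta$ of radius $r\rho/(16d)\ge u^3$.

*Step 3: the roots of $\hat p+t\hat q$.* By Rouché's theorem, the number of roots in $D(a,\rho)$ is the multiplicity of $a$ in $\hat p$ if $|R(a+\rho)|>t$, and its multiplicity in $\hat q$ otherwise. Output $a$ that many times. The other roots are the solutions outside these discs, and they are simple.

For each free leaf $Q$, find all pairs $(k,\lambda)$ with $k\in\mathbb Z$ and
$$g_Q(\lambda)=s+i\varpi k,\qquad|\lambda-c_Q|\le\ell_Q.\tag{B.2}$$
Here $\varpi$ is a rational approximation of $2\pi$ with $|k||\varpi-2\pi|\le u^{10}$ throughout the relevant range $|k|\le2^{O(\Lambda)}$. By Theorem 2.4, the set of *real* $k$ for which (B.2) is solvable can be computed in time $\operatorname{poly}(\Lambda)$. We list the integers in this set and solve (B.2) for each, at cost $\operatorname{poly}(\Lambda)$ per integer.

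Every solution $\zeta\in Q$ has $|g_Q(\zeta)-s-i\varpi k|\le2u^{10}$ for some $k$. Theorem 2.3, applied to the inverse branch of $g_Q$ as in Step 2, gives a point satisfying (B.2) within $32u^{10}\ell_Q/r\le u^7$ of $\zeta$.

Conversely, by (B.1) and (a), every point satisfying (B.2) is within $u^7$ of a solution. That solution lies in $D(c_Q,2\ell_Q)$, where $|R'/R|\le2d/\ell_Q$, so it has $\log R=s+2\pi ik$ with the same $k$. Hence the number of integers listed for $Q$ is at most the number of solutions in $D(c_Q,2\ell_Q)$. Each point lies in $O(\Lambda)$ such discs, so $O(d\Lambda)$ integers are listed in all.

Approximate the points found within $u^7$, and discard those in the discs $D(a,\rho)$. By (b), the rest form groups of diameter at most $4u^7$ and mutual distance at least $u^3/2$, one for each solution outside the discs. Separate the groups by sorting and output one point from each.

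We now have all $d$ roots of $\hat p+t\hat q$ within $\rho$, each of modulus at most $KH$. The leading coefficient is that of $\hat q$ times $t-R(\infty)$. Since $R(\infty)\notin\mathcal A$, its logarithm can be computed within $u$ after factoring out the larger of $t$ and $R(\infty)$. This defines $\hat r$, and the total cost is $S\operatorname{poly}(\Lambda)$.

*Step 4: stability.* Move the lists of $\hat p,\hat q$ linearly to those of $p,q$, obtaining $p_\theta,q_\theta$ for $0\le\theta\le1$. The logarithms of their leading coefficients move by at most $u$, and $R(\infty)\notin\mathcal A$. So $p_\theta+tq_\theta$ always has degree $d$, and the logarithm of its leading coefficient moves by $O(u/r)$.

Let $\lambda$ be a root of $p_\theta+tq_\theta$ with $\Delta=\operatorname{dist}(\lambda,Z)\ge64Su/r$. Comparing $-p_\theta/q_\theta$ with $R$ factor by factor gives
$$R(\lambda)=e^{s+\xi},\qquad|\xi|\le2u+8du/\Delta\le r/2.$$
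By (a), $\Delta\le2H'$, and $\lambda$ is within $16(2u\Delta+8du)/r\le200H'u/r$ of a solution.

Hence, for every $\theta$, all roots lie in a fixed union of at most $3d$ closed discs of radius $200H'u/r$, centred at the solutions and at the points of $Z$. The roots can be followed continuously in $\theta$, so each stays in one component of this union and moves by at most $1200\,dH'u/r$. Adding the errors of Step 3, we conclude that $\hat r$ is $KHu$-close to $p+tq$ when $C$ is large. $\square$
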